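# SHARP BOUNDS FOR SEARCH ARCS WITH k TERMS IN EXACT PENALTY METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mayne and Polak search along an arc built from two vectors. This paper determines how much can be gained from $k$ vectors, multiplied by arbitrary positive powers of the step length. For a problem with $m$ equality constraints, we count the arcs needed to lower the exact penalty function by a fixed amount while staying below a fixed level, as the penalty parameter $c$ grows. Over regular problems with analytic constraints, the worst case count has order exactly $c^{1/r}$, where $r=k+1+\lfloor (k-1)/m\rfloor$. With at least $3m2^k$ degrees of freedom, the count falls to $O(c^{1/2^k})$ for almost all polynomial constraints of degree at most $2^k$, and this is sharp on an open set of them. Both optimal families of arcs omit certain powers of the step length.

## 1. INTRODUCTION

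When the constraints are curved, an exact penalty function has a narrow curved valley, which a straight line soon leaves. Mayne and Polak [1], developing a proposal of Maratos [2], therefore search along the arc $x+\alpha p+\alpha^2\tilde p$. The extra vector reduces the constraint violation at the full step from second to third order. It is natural to ask how far this device can be taken, using arcs

$$x+\alpha^{e_1}p_1+\dots+\alpha^{e_k}p_k .$$

The valley has width of order $1/c$. Arcs whose violation has order $\rho$ can thus have length about $c^{-1/\rho}$, and about $c^{1/\rho}$ of them are needed to make a fixed amount of progress. We study this count for paths which remain in the valley. Similar counts, for straight segments, were used by Jarre [3] for descent methods and by Allamigeon et al. [4] for interior point methods.

The first question is which order can always be achieved. The closest earlier work concerns approximation of curves in $R^{m+1}$ by polynomial curves of degree $k$. There the Taylor order $k+1$ can be exceeded by changing the parameter, as de Boor, Höllig and Sabin [5] showed for cubics. A count of parameters led Rababah [6] and Höllig and Koch [7] to conjecture the order

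$$r=k+1+\lfloor (k-1)/m\rfloor . \tag{1.1}$$

The obstacle is a nonlinear system whose real solvability is unclear. For plane curves, degrees up to five are treated in [8], squarefree degrees for generic curves in [9], and all degrees under a convexity assumption by Kozak [10]. For $m\ge2$ and general $k$, the best published order we know is Rababah's $k+1+\lfloor (k+1)/(2m+1)\rfloor$ [6].

We show that omitting suitable powers makes the system triangular. Order $r$ is then obtained with $k$ vectors for every $k$ and $m$, and $O(c^{1/r})$ arcs suffice for every regular problem with analytic constraints. For arcs of degree $k$ we do not settle the conjecture, but we obtain order at least $r-m$.

The second question is whether anything better is possible. A count of parameters does not answer it, because the exponents are additional parameters and may change from arc to arc. We prove that $c^{1/r}$ cannot be improved in the worst case, even with freely chosen real exponents. In particular, the third order obtained in [1] is optimal for two vectors when $m\ge2$.

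The third question is whether many degrees of freedom help. The arc $a(\alpha)=(2\alpha,\sqrt2(1-\alpha^2),1-\alpha^4)$ uses three vectors and satisfies

$$\|a(\alpha)\|^2=3+\alpha^8 ,$$

whereas a nonconstant cubic has contact of order at most six with a sphere. We show that the exponents $1,2,4,\dots,2^{k-1}$ give order $2^k$ for almost all polynomial constraints of degree at most $2^k$ in sufficiently many variables. If one of these constraints is close to a sphere, no exponents do better.

The count is defined in §2. The worst case upper and lower bounds are proved in §3 and §4. Problems with many degrees of freedom are treated in §5, and arcs of degree $k$ in §6.

## 2. THE PROBLEM

Let $\Omega\subset R^n$ be open and let $n>m\ge1$. Consider

$$\min\{f(x)\mid x\in\Omega,\ h(x)=0\}, \tag{2.1}$$

where $h:\Omega\to R^m$. The penalty function of [1] is

$$\gamma(x,c)=f(x)+c\psi(x),\qquad \psi(x)=\max_j|h^j(x)| .$$

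Fix a feasible point $x_0$ and levels $\gamma_-<f(x_0)<\gamma_+$. Our hypotheses are as follows.

**H1:** $f$ is continuously differentiable and $h$ is real analytic.

**H2:** The set $S=\{x\in\Omega\mid h(x)=0,\ \gamma_-\le f(x)\le f(x_0)\}$ is compact, and $\nabla f,\nabla h^1,\dots,\nabla h^m$ are linearly independent at each of its points.

H2 is the regularity referred to above. It says that the constraint gradients are independent on $S$ and that $S$ contains no Kuhn-Tucker point.

A *$k$-term arc* is a map

$$a(\alpha)=x+\sum_{j=1}^k\alpha^{e_j}p_j,\qquad 0\le\alpha\le1, \tag{2.2}$$

with real exponents $0<e_1<\dots<e_k$. Some of the $p_j$ may vanish. Its *span* is $s(a)=\max_\alpha\|a(\alpha)-a(0)\|$. Affine images and initial portions of $k$-term arcs are again $k$-term arcs.

A *chain* is a sequence $a_1,\dots,a_N$ of $k$-term arcs in $\Omega$ such that $a_1(0)=x_0$, $a_{i+1}(0)=a_i(1)$, and

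$$\gamma(a_i(\alpha),c)\le\gamma_+\ \text{ for all } i,\alpha,\qquad \gamma(a_N(1),c)\le\gamma_- . \tag{2.3}$$

Let $N_k(c)$ be the least number of arcs in a chain.

A lower bound on $N_k(c)$ applies to every method whose path satisfies (2.3), whatever information it uses and whether or not it is monotone. In the chains we construct, the endpoints of the arcs are feasible and have strictly decreasing values of $f$.

Norms are Euclidean, and $[\alpha^j]F$ denotes the Taylor coefficient of order $j$ at zero. The letters $C$ and $\kappa$ denote positive constants, independent of $c$, which may change from line to line. "Almost every polynomial" refers to Lebesgue measure on the coefficients.

We use the standard dimension theory of semialgebraic sets [11, §2.8]. In particular, semialgebraic maps do not increase dimension, and every nonempty semialgebraic set $W$ satisfies

$$\dim(\overline W\setminus W)<\dim W. \tag{2.4}$$

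## 3. CONSTRUCTION OF THE ARCS

Put $q=\lfloor(k-1)/m\rfloor$, so that $r=k+1+q$, and let

$$E=\{1,\dots,r-1\}\setminus\{1+(m+1)i\mid 1\le i\le q\}. \tag{3.1}$$

Since $mq\le k-1$, all the deleted numbers are at most $r-1$. Hence $E$ has $k$ elements, and $1\in E$.

Call a smooth curve $z$ in $R^{m+1}$ *nondegenerate* if its Wronskian $\det(z',\dots,z^{(m+1)})$ does not vanish.

**Proposition 1**

Let $z$ be nondegenerate on a compact interval $I$. There exist $C,\sigma_0>0$ with the following property. If $[t_0,t_0+\sigma]\subset I$ and $\sigma\le\sigma_0$, then an arc with exponents $E$ joins $z(t_0)$ to $z(t_0+\sigma)$ and stays within $C\sigma^r$ of $z(I)$.

The constants depend only on $k$, $m$, a lower bound for the modulus of the Wronskian, and upper bounds for finitely many derivatives of $z$.

**Proof**

Take $z(t_0)$ as origin and the vectors $z^{(l)}(t_0)/l!$, $1\le l\le m+1$, as basis. The components of $z$ then satisfy

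$$z^l(t_0+t)=t^l+O(t^{m+2}). \tag{3.2}$$

We seek a polynomial $\xi(\alpha)=\alpha+\xi_2\alpha^2+\cdots$, of degree at most $1+(m+1)q$, such that

$$[\alpha^j]\,z^l(t_0+\xi(\alpha))=0,\qquad j=1+(m+1)i,\quad 1\le i\le q,\quad 1\le l\le m+1. \tag{3.3}$$

By (3.2), the left side is $l\,\xi_{j-l+1}$ plus a polynomial in coefficients of $\xi$ of smaller index. As $i$ and $l$ vary, $j-l+1$ takes each of the values $2,\dots,1+(m+1)q$ exactly once. The equations can therefore be solved in succession, and the solution is bounded in terms of the stated quantities.

Let $T$ be the Taylor polynomial of degree $r-1$ of $z(t_0+\xi(\alpha))$. By (3.3), its nonconstant terms have exponents in $E$.

For small $\sigma$, $\xi$ increases from $0$ to $\sigma$ on an interval $[0,\tau]$ with $\tau\le2\sigma$. On this interval $T$ differs from $z(t_0+\xi)$ by $O(\sigma^r)$. The required arc is

$$a(\alpha)=T(\tau\alpha)+\alpha\,[z(t_0+\sigma)-T(\tau)].\qquad\square$$

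We say that $N$ arcs *follow $z$ to within $\varepsilon$* if they join the successive points $z(t_i)$ of a partition of $I$ and stay within $\varepsilon$ of $z(I)$. For analytic curves, degenerate points do not affect the order of the number of arcs required.

**Proposition 2**

Every curve in $R^{m+1}$ which is analytic on a neighbourhood of a compact interval $I$ can be followed on $I$ to within $\varepsilon$ by $O(\varepsilon^{-1/r})$ arcs with exponents $E$, as $\varepsilon\to0$.

**Proof**

We may assume that $1,z^1,\dots,z^{m+1}$ are linearly independent. Otherwise choose a basis of their span which contains $1$, and extend it by monomials to $m+2$ independent functions. This expresses $z$ as an affine image of a curve with the desired independence.

By analyticity the Wronskian now has finitely many zeros in $I$. Outside fixed neighbourhoods of them, Proposition 1 gives the result.

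Consider one zero, placed at $t=0$. In suitable affine coordinates,

$$z^l(t)=t^{n_l}(1+O(t)),\qquad 1\le n_1<\dots<n_{m+1}.$$

As $\delta\to0$, the curves with components $\delta^{-n_l}z^l(\delta t)$ converge, with all derivatives, to $(t^{n_1},\dots,t^{n_{m+1}})$ on $1/2\le|t|\le1$. The limit is nondegenerate there. Proposition 1 therefore applies uniformly for $\delta\le\delta_0$, for some $\delta_0\le1$.

For $\varepsilon\le\delta\le\delta_0$, follow the rescaled curve to within $\varepsilon/\delta$ by at most $C(\delta/\varepsilon)^{1/r}$ arcs. Undoing the scaling multiplies distances by at most $\delta$. Thus $z$ is followed to within $\varepsilon$ on $\delta/2\le|t|\le\delta$.

Summing over $\delta=2^{-j}\delta_0\ge\varepsilon$ gives $O(\varepsilon^{-1/r})$ arcs. The remaining piece has length $O(\varepsilon)$ and is replaced by a chord. Finally, replace $\varepsilon$ by a suitable constant multiple of itself. □

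**Theorem 1**

If H1 and H2 hold, then $N_k(c)=O(c^{1/r})$ as $c\to\infty$. Arcs with exponents $E$ achieve this bound.

**Proof**

For $x\in S$, let $w$ be the unit vector opposite to the projection of $\nabla f(x)$ on the null space of $h_x(x)$. Consider the $(m+1)$-dimensional plane

$$x+\operatorname{span}\{w,\nabla h^1(x),\dots,\nabla h^m(x)\}.$$

By the implicit function theorem, its feasible points near $x$ form an analytic curve $z$ with $z(0)=x$ and $z'(0)=w$. By compactness there are $t_1,\kappa>0$, independent of $x$, such that $z$ is defined near $[0,t_1]$ and $(f\circ z)'\le-\kappa$ there.

Each endpoint $z(t_1)$ either lies in $S$ or has $f<\gamma_-$. Hence finitely many such curves lead from $x_0$ to a point with $f\le\gamma_-$.

For small $\varepsilon$, every point within $\varepsilon$ of this path lies in $\Omega$ and has $\gamma\le f(x_0)+C(1+c)\varepsilon$. Apply Proposition 2 to each curve, with $\varepsilon=(\gamma_+-f(x_0))/(C(1+c))$. □

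## 4. A MATCHING LOWER BOUND

We first show that variable real exponents can be replaced by fixed integers. The proof is in the appendix.

**Proposition 3**

For positive integers $k$ and $D$ there is a finite family $\mathcal E(k,D)$ of $k$-element sets of positive integers with the following property. Given any sequence of $k$-term arcs $a_i$, there exist a subsequence, a constant $C$, and arcs $b_i$ with one common exponent set from $\mathcal E(k,D)$, such that along the subsequence:

(i) $\|b_i(1)-b_i(0)\|\ge\|a_i(1)-a_i(0)\|/k$;

(ii) $\max|P\circ b_i|\le C\max|P\circ a_i|$ for every polynomial $P$ of degree at most $D$. □

Applying (ii) to affine functions which vanish at $a_i(0)$ gives

$$\max_\alpha\|b_i(\alpha)-a_i(0)\|\le C\,s(a_i). \tag{4.1}$$

Let $\phi:R\to R^m$ be a polynomial of degree at most $r+1$. For an arc $a=(u,v)$ in $R\times R^m$, put

$$\Delta(a)=\max_\alpha\|v(\alpha)-\phi(u(\alpha))\| .$$

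Call $t$ *$\rho$-exceptional* for $\phi$ if there are nonconstant $k$-term arcs $a_i$, converging uniformly to the point $(t,\phi(t))$, with $\Delta(a_i)=o(s(a_i)^\rho)$. If $t$ is not $\rho$-exceptional, then for some $\kappa>0$ every $k$-term arc in some neighbourhood of that point satisfies

$$\Delta(a)\ge\kappa\,s(a)^\rho . \tag{4.2}$$

**Proposition 4**

For almost every $\phi$, no $t$ is $(r+1)$-exceptional, and the $r$-exceptional values of $t$ form a null set.

**Proof**

Let $\rho\in\{r,r+1\}$, and let $t$ be $\rho$-exceptional, with arcs $a_i$. Cut each $a_i$ at a point where its span is attained, and apply Proposition 3 with $D=r+1$.

The resulting arcs $b_i=(u_i,v_i)$ converge to $(t,\phi(t))$, by (4.1). They satisfy $\Delta(b_i)=o(s(a_i)^\rho)$, and their endpoints are at least $s(a_i)/k$ apart. Since $\phi$ is locally Lipschitz, the numbers $\sigma_i=|u_i(1)-u_i(0)|$ are at least $\kappa s(a_i)$ for large $i$. Hence

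$$0<\sigma_i\to0,\qquad \Delta(b_i)=o(\sigma_i^\rho). \tag{4.3}$$

Now consider any arc $b=(u,v)$ with exponents from $\mathcal E(k,r+1)$ and with $\sigma(b)=|u(1)-u(0)|>0$. Take $\rho+1$ equally spaced nodes $t_j$ from $u(0)$ to $u(1)$. Let $\alpha_j$ be the first parameter at which $u=t_j$. Let $\Psi(b)$ be the polynomial of degree at most $\rho$ taking the value $v(\alpha_j)$ at each $t_j$.

For each exponent set, $\Psi$ is a semialgebraic function of the $(m+1)(k+1)$ coefficients of $b$. Thus the set $W_\rho$ of all triples

$$(u(0),\Psi(b),\sigma(b))$$

is semialgebraic, has dimension at most $(m+1)(k+1)$, and does not depend on $\phi$.

The Lagrange basis polynomials for the nodes of $b_i$ have coefficients $O(\sigma_i^{-\rho})$. By (4.3), the difference between $\Psi(b_i)$ and the interpolant of $\phi$ at these nodes tends to zero. That interpolant tends to $T^\rho_t\phi$, the Taylor polynomial of degree $\rho$ at $t$. Consequently

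$$(t,T_t^\rho\phi,0)\in\overline{W_\rho}\setminus W_\rho .$$

By (2.4), the pair $(t,T_t^\rho\phi)$ lies in a fixed semialgebraic set $Z_\rho$ with

$$\dim Z_\rho\le(m+1)(k+1)-1\le m(r+1).$$

The last inequality is equivalent to $k\le m(q+1)$, which holds by the definition of $q$.

For $\rho=r+1$ we have $T_t^\rho\phi=\phi$. Then $\phi$ lies in the projection of $Z_{r+1}$, which is null in the coefficient space of dimension $m(r+2)$.

For $\rho=r$, the set $Z_r$ is null in its space of dimension $1+m(r+1)$. For each $t$, the map $\phi\mapsto T_t^r\phi$ is linear and onto. The exceptional pairs $(t,\phi)$ therefore lie in a null set, and Fubini's theorem completes the proof. □

Write $x=(u,v,w)\in R\times R^m\times R^{n-m-1}$, and consider on $\Omega=R^n$ the problem

$$\min\{(u-2)^2+\|w\|^2\mid v-\phi(u)=0\}. \tag{4.4}$$

Take $x_0=(0,\phi(0),0)$, $\gamma_-=1$ and any $\gamma_+>4$. Then H1 and H2 hold. The assumptions made on the problem in [1] also hold: the constraint gradients are independent everywhere, and the unique Kuhn-Tucker point satisfies the second order sufficient conditions.

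**Theorem 2**

Let $k\ge1$ and $n>m\ge1$. For almost every $\phi$ of degree at most $r+1$, problem (4.4) has $N_k(c)\ge\kappa c^{1/r}$ for all large $c$.

**Proof**

Take $\phi$ as in Proposition 4, and project a chain onto the variables $(u,v)$. Since $f\ge0$, condition (2.3) gives $(u-2)^2\le\gamma_+$ and $\Delta(a)\le C/c$ on every projected arc $a$. The chain begins at $u=0$ and ends with $u\ge1$.

We first show that all these arcs are short. Cover the compact curve $\{(t,\phi(t))\mid(t-2)^2\le\gamma_+\}$ by finitely many neighbourhoods in which (4.2) holds with $\rho=r+1$. There is then a $\delta_0>0$ such that this inequality holds, with one constant, for every arc of span at most $\delta_0$ which starts within $\delta_0$ of the curve.

An arc of the chain with span greater than $\delta_0$ would have an initial portion of span exactly $\delta_0$. This is impossible for large $c$. Hence all spans are $O(c^{-1/(r+1)})$.

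Choose $t_*\in(0,1)$ which is not $r$-exceptional, and a neighbourhood $U$ of $(t_*,\phi(t_*))$ in which (4.2) holds with $\rho=r$. Let $I\subset(0,1)$ be a sufficiently small fixed interval about $t_*$. For large $c$, every arc whose $u$-range meets $I$ lies in $U$, and so has span $O(c^{-1/r})$. The $u$-ranges of these arcs cover $I$, which gives the result. □

## 5. MANY DEGREES OF FREEDOM

In (4.4) the variables $w$ do not enter the constraints. We now show that additional variables generically permit a much higher order. Put $d=n-m$ and $Q=2^k$.

Let $\mathcal J$ be the space of polynomial maps $\phi:R^d\to R^m$ whose monomials have degrees from $2$ to $Q-1$. Choose $p_1\in R^d$ and, for $\nu=2,4,\dots,Q/2$, sets $B_\nu\subset\{1,\dots,d\}$ with $m(\nu-1)$ elements. In this construction vectors are indexed by their exponents. Define

$$u_1(\alpha)=\alpha p_1,\qquad u_\nu(\alpha)=u_{\nu/2}(\alpha)+\alpha^\nu p_\nu ,$$

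where $p_\nu$ is to be supported on $B_\nu$. As in Newton's method for power series,

$$\phi(u_\nu)=\phi(u_{\nu/2})+\alpha^\nu\phi_u(u_{\nu/2})p_\nu+O(\alpha^{2\nu}).$$

Since $\phi_u(0)=0$, the coefficients of order at most $\nu$ are unchanged. Requiring those of orders $\nu+1,\dots,2\nu-1$ to vanish gives a square linear system for $p_\nu$. Its matrix $A_\nu$ has rows indexed by $(i,j)$, columns indexed by $b$, and entries

$$[\alpha^j]\,\frac{\partial\phi^i}{\partial u^b}(u_{\nu/2}(\alpha)),\qquad 1\le i\le m,\quad 1\le j<\nu,\quad b\in B_\nu . \tag{5.1}$$

Call $\phi$ *admissible* if, for some choice of $p_1$ and the $B_\nu$, the successive matrices $A_\nu$ are all nonsingular. In that case the only powers below $Q$ in $\phi(u_{Q/2}(\alpha))$ are $2,4,\dots,Q/2$.

**Proposition 5**

If $d\ge3mQ$, the inadmissible $\phi$ lie in a semialgebraic subset of $\mathcal J$ of codimension greater than $d$.

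**Proof**

For $k=1$ there is nothing to prove. Otherwise, given $V\subset\{1,\dots,d\}$, make the following trial. Let $b_0$ be the least element of $V$, and take for $p_1$ the corresponding unit vector.

At stage $\nu$, let $U$ consist of $b_0$ and the indices in the sets already chosen. Then $|U|\le m\nu\le mQ/2$. Form the matrix (5.1) with all columns $b\in V\setminus U$. If it has full row rank, choose $B_\nu$ to give a nonsingular submatrix and continue. If not, the trial fails.

There are finitely many possible histories of a failed trial, a history being the list of chosen sets. Fix one. The curve $u_{\nu/2}$ is supported on $U$, and is determined by the coefficients of monomials in the variables of $U$ alone.

For $b\notin U$, entry (5.1) is the coefficient of $(u^{b_0})^ju^b$ in $\phi^i$, plus a linear combination of coefficients of monomials $u^\beta u^b$ with $\beta$ supported on $U$ and $|\beta|<j$. Thus, when all other coefficients are held fixed, the coefficients of the monomials $(u^{b_0})^ju^b$ are related to the matrix entries by a triangular affine bijection.

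Among matrices with $\mu$ rows and $\mu'\ge\mu$ columns, rank deficiency has codimension $\mu'-\mu+1$. Failure with the given history therefore has codimension at least

$$|V|-|U|-m(\nu-1)+1>|V|-mQ .$$

If $\phi$ is inadmissible, the trial with $V=\{1,\dots,d\}$ fails, having used some set $U_1$. The trial with $V$ equal to the complement of $U_1$ also fails.

For fixed histories, the first failure concerns only monomials which contain a variable of $U_1$. The second concerns only monomials which contain none. The codimensions therefore add, and their sum exceeds

$$(d-mQ)+(d-3mQ/2)>d.\qquad\square$$

Suppose that $h(x)=0$ and $h_x(x)$ has rank $m$. Split the coordinates, measured from $x$, into $u\in R^d$ and $v\in R^m$ so that $h_v(x)$ is invertible. Near $x$ the feasible set is a graph

$$v=Lu+\phi(u)+O(\|u\|^Q),\qquad \phi\in\mathcal J . \tag{5.2}$$

**Proposition 6**

Let $d\ge3mQ$. For almost every polynomial map $h$ of degree at most $Q$, at every feasible point $h_x$ has rank $m$ and the map $\phi$ in (5.2) is admissible.

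**Proof**

Fix $x$ and a splitting. The condition $h(x)=0$ has codimension $m$. Where it holds and $h_v(x)$ is invertible, the map $h\mapsto\phi$ is rational.

This map is a submersion. Indeed, adding $\tau\eta(u)$ to $h$, with $\eta\in\mathcal J$, changes the graph function at the rate $-h_v^{-1}\eta$ at $\tau=0$, where $h_v$ is evaluated on the graph. Modulo terms of order $Q$, this is an automorphism of $\mathcal J$.

By Proposition 5, feasibility of $x$ together with inadmissibility of $\phi$ has codimension at least $m+d+1=n+1$. Feasibility together with rank deficiency of $h_x(x)$ has codimension $m+(n-m+1)=n+1$.

These conditions are semialgebraic in $(x,h)$, and there are finitely many splittings. Projecting out the $n$ coordinates of $x$ leaves a set of polynomials of positive codimension. □

**Theorem 3**

Let $n-m\ge3m2^k$. Almost every polynomial map $h$ of degree at most $2^k$ has the following property. For every choice of $\Omega$, $f$, $x_0$ and $\gamma_\pm$ satisfying H1 and H2,

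$$N_k(c)=O(c^{1/2^k}).$$

Arcs with exponents $1,2,4,\dots,2^{k-1}$ achieve this bound.

**Proof**

Take $h$ as in Proposition 6, and let $\bar x\in S$. Fix a splitting, and sets $B_\nu$ for which the construction succeeds at $\bar x$ with some $p_1$. The successive determinants are rational in $p_1$, so the construction succeeds for a dense set of $p_1$. By H2 we may choose $p_1$ in this set so that $(p_1,Lp_1)$ is a strict descent direction for $f$.

By continuity, the same $p_1$ and $B_\nu$ serve at every feasible $x$ near $\bar x$, with bounded $p_\nu$. Let $z(\alpha)$ be the feasible curve through $x$ lying over $u_{Q/2}(\alpha)$, and let $T$ be its Taylor polynomial of degree $Q-1$. By (5.2), the nonconstant terms of $T$ have exponents among $1,2,4,\dots,Q/2$.

A finite covering of $S$ now gives constants, independent of $x\in S$, such that

$$\|T(\alpha)-z(\alpha)\|\le C\alpha^Q,\qquad (f\circ z)'(\alpha)\le-\kappa,\qquad 0\le\alpha\le\sigma_0 .$$

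For small $\sigma$, the arc $T(\sigma\alpha)+\alpha[z(\sigma)-T(\sigma)]$ ends at a feasible point and lowers $f$ by at least $\kappa\sigma$. Along it, $\gamma\le f(x_0)+C(1+c)\sigma^Q$. Take $\sigma$ to be a small multiple of $c^{-1/Q}$, and repeat until $f\le\gamma_-$. □

We next show that order $2^k$ cannot be exceeded near a sphere, in any dimension. Let $\Omega=\{x\mid\|x\|<2\}$ and

$$h^1(x)=\|x\|^2-1+g(x), \tag{5.3}$$

where $g$ is a polynomial of degree at most $Q$ whose derivatives of orders $0,\dots,Q$ have multilinear norm at most $\varepsilon_k$ on $\Omega$. Here

$$\varepsilon_k=\tfrac14\,3^{-k}K^{-2\bar e^{\,2}},\qquad K=4k,$$

and $\bar e$ is the largest exponent occurring in $\mathcal E(k,Q)$. Thus $\varepsilon_k$ depends only on $k$.

**Proposition 7**

There is a $\kappa>0$ such that every $k$-term arc $a$ in $\Omega$ satisfies $\max|h^1\circ a|\ge\kappa\,s(a)^Q$.

**Proof**

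Otherwise there are nonconstant arcs with $\max|h^1\circ a_i|\le\eta_is(a_i)^Q$, where $0<\eta_i\to0$. Cut $a_i$ when it first reaches distance $s_i=\eta_i^{1/(2Q)}s(a_i)$ from its starting point. Then $s_i\to0$, and $h^1=o(s_i^Q)$ on the shortened arcs.

Apply Proposition 3 with $D=Q$. We obtain arcs $b_i$, with fixed integer exponents, on which $h^1=o(s_i^Q)$. The polynomials $h^1\circ b_i$ have bounded degree, so

$$\text{every coefficient of } h^1\circ b_i \text{ is } o(s_i^Q). \tag{5.4}$$

Omit the index $i$, and write $b(\alpha)=p_0+\sum_{j=1}^k\alpha^{e_j}p_j$, with $e_0=0$. Let $\sigma=\|p_{j_0}\|$ be the largest of $\|p_1\|,\dots,\|p_k\|$. Proposition 3(i) gives $\sigma\ge s_i/k^2$. For large $i$ we also have $\sigma\le1$ and $p_0\in\Omega$, by (4.1) and the bound $\|a_i(0)\|^2\le1+\varepsilon_k+o(1)$.

Let $l\ge j_0$ be the first index such that $l=k$ or $e_{l+1}>2e_l$. Then

$$2e_l\le Qe_{j_0}. \tag{5.5}$$

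Let $M$ be the least positive number such that

$$\|p_j\|\le M^{e_j}K^{-e_j^2},\qquad 1\le j\le l,$$

and let equality hold at $j=J$. We estimate the coefficient of $\alpha^{2e_J}$ in $h^1\circ b$. By the choice of $l$, it involves no $p_j$ with $j>l$.

The contribution of $\|b\|^2$ is $\|p_J\|^2$, plus at most $k$ terms $2\langle p_j,p_{j'}\rangle$ with $0\le j<j'$ and $e_j+e_{j'}=2e_J$. For these pairs, $e_j^2+e_{j'}^2\ge2e_J^2+2$. Since $\|p_0\|<2$, the cross terms have total modulus at most

$$4kK^{-2}\|p_J\|^2\le\|p_J\|^2/4 .$$

Now expand $g$ about $p_0$. Its derivative of order $\mu$ contributes at most $k^\mu$ terms, each bounded by $\varepsilon_kM^{2e_J}/\mu!$. The total is at most

$$3^k\varepsilon_kK^{2e_J^2}\|p_J\|^2\le\|p_J\|^2/4 .$$

The coefficient is therefore at least $\|p_J\|^2/2$. But $M\ge\sigma^{1/e_{j_0}}$, so (5.5) gives

$$\|p_J\|^2=K^{-2e_J^2}M^{2e_J}\ge K^{-2\bar e^{\,2}}\sigma^Q\ge\kappa s_i^Q .$$

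This contradicts (5.4). □

**Theorem 4**

Let $\Omega$ and $h^1$ be as in (5.3), and let $f$ be continuous and bounded below on $\Omega$. Whatever the dimension and the other constraints, $N_k(c)\ge\kappa c^{1/2^k}$.

**Proof**

Along a chain, $|h^1|\le C/c$. By Proposition 7, each arc has span $O(c^{-1/Q})$. The final point has $f\le\gamma_-<f(x_0)$, so its distance from $x_0$ is bounded below independently of $c$. □

Theorems 3 and 4 apply together. Let $h$ range over a small neighbourhood of $(\|x\|^2-1,x^3,\dots,x^{m+1})$ in the space of polynomial maps of degree at most $Q$, where $x^j$ denotes a coordinate. Take $f(x)=x^1$, $\gamma_-=-1/2$, and a feasible $x_0$ near the second unit vector. Then H1 and H2 hold. If $n-m\ge3m2^k$, the order of $N_k(c)$ is exactly $c^{1/2^k}$ for almost every $h$ in this neighbourhood.

## 6. ARCS OF DEGREE k

Theorem 2 applies in particular to the usual exponents $1,\dots,k$. We show that these come close to attaining it. Let $\mu=\lfloor k/m\rfloor$, and put

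$$r'=\begin{cases}\max\{k+1,\ (m+1)\mu-1\}&\text{if } m \text{ divides } k,\\ \max\{k+1,\ (m+1)\mu\}&\text{otherwise.}\end{cases}$$

Then $r'\ge r-1$ in the first case and $r'\ge r-m$ in the second.

**Proposition 8**

Proposition 1 holds with $E$ replaced by $\{1,\dots,k\}$ and $r$ replaced by $r'$.

**Proof**

If $r'=k+1$, use the Taylor polynomial. Otherwise $\mu\ge2$. In the two cases respectively, put

$$k_0=m\mu,\qquad \hat\xi(\alpha)=\sum_{j=0}^{\mu-1}\binom{1/(m+1)}{j}\alpha^{\mu-j},$$

$$k_0=m\mu+1,\qquad \hat\xi(\alpha)=\alpha+\alpha^\mu .$$

In both cases $k_0\le k$, and $\hat\xi$ is monic of degree $\mu$, with $\hat\xi(0)=0$ and $\hat\xi'(0)\ne0$.

Moreover, $\hat\xi^{m+1}$ has no terms of degree strictly between $k_0$ and $r'$. In the second case this follows from the binomial theorem. In the first, $\hat\xi=\alpha^\mu(1+1/\alpha)^{1/(m+1)}+O(1)$ as $\alpha\to\infty$. Hence $\hat\xi^{m+1}-\alpha^{r'+1}-\alpha^{r'}$ has degree at most $m\mu$.

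Use the coordinates (3.2), with the first component of $z$ as parameter. The rescaled components $z_\delta^l(t)=\delta^{-l}z^l(\delta t)$ have Taylor coefficients differing from those of $t^l$ by $O(\delta)$. Consider the equations

$$[\alpha^j]\,z_\delta^l(\xi(\alpha))=0,\qquad 2\le l\le m+1,\quad k_0<j<r', \tag{6.1}$$

for a polynomial $\xi$ of degree at most $k_0$ with $\xi(0)=0$. At $\delta=0$ they are solved by $\hat\xi$, because $\hat\xi^l$ has degree at most $k_0$ for $l\le m$.

At this solution, the derivative of (6.1) in a direction $\eta$ is

$$l\,[\alpha^j](\hat\xi^{\,l-1}\eta)=l\,\eta_{j-\mu(l-1)}+\text{terms in coefficients of $\eta$ of larger index}.$$

The index $j$ takes only $\mu-2$ consecutive values. The numbers $j-\mu(l-1)$ are therefore distinct, and they lie in $\{1,\dots,k_0\}$. Thus the derivative is onto.

The implicit function theorem gives a real solution near $\hat\xi$ for a fixed small $\delta>0$, uniformly under the bounds of Proposition 1. Then $z(\delta\xi(\alpha))$ agrees with a polynomial of degree at most $k$ up to $O(\alpha^{r'})$, and $\xi'(0)$ is bounded away from zero. Reverse the sign of $\alpha$ if necessary, and adjust the endpoint as in Proposition 1. □

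Using Proposition 8 in the proofs of Proposition 2 and Theorem 1 gives the following result.

**Theorem 5**

If H1 and H2 hold, then for large $c$ there is a chain of $O(c^{1/r'})$ polynomial arcs of degree at most $k$, where $r'\ge r-m$. □

## 7. CONCLUSION

Under H1 and H2, the best order which $k$ vectors can guarantee is $k+1+\lfloor(k-1)/m\rfloor$. For the two vectors used in [1], this is three when there are several constraints and four when there is one. For almost all polynomial constraints of degree at most $2^k$ with at least $3m2^k$ degrees of freedom, order $2^k$ is attained, and near a sphere it cannot be exceeded.

These results have two limitations. The lower bounds require the whole traversed arc to stay below a fixed level. A step length test which inspects only the trial point, as in [1], may accept a jump across a ridge, and such jumps are not covered. Also, the upper bounds count arcs rather than work. The constructions use high derivatives of the constraints, and we have not estimated the constants.

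For the consecutive exponents $1,\dots,k$, our bounds leave a gap of at most $m$ in the order. We have also not determined the generic order for intermediate numbers of degrees of freedom.

## APPENDIX

The following estimate is of a kind familiar for Müntz polynomials [12]. We give a proof because the constant must be uniform when exponents coalesce or tend to infinity.

**Proposition A1**

Let $F(\alpha)=\sum_{j=1}^{N}g_j\alpha^{\lambda_j}$, with all $\lambda_j\ge0$. Suppose that no $\lambda_j$ lies in $(\tau/\omega,\omega\tau)$, where $\tau>0$ and $\omega>1$. Then

$$\Big|\sum_{\lambda_j<\tau}g_j\Big|\le C(N,\omega)\sup_{0<\alpha\le1}|F(\alpha)| .$$

**Proof**

Replacing $\alpha$ by a power of itself and scaling $F$, we may assume that $\tau=1$ and $|F|\le1$. For $z>0$,

$$G(z)=\sum_j\frac{g_j}{z+\lambda_j}=\int_0^1\alpha^{z-1}F(\alpha)\,d\alpha .$$

Hence $|G|\le1$ on $[1,2]$. The polynomial

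$$G(z)\prod_j\frac{z+\lambda_j}{1+\lambda_j}$$

has degree less than $N$ and modulus at most $2^N$ on $[1,2]$. By equivalence of norms, it is bounded on the complex unit circle by a constant depending only on $N$.

On that circle, each factor in the product has modulus at least $(\omega-1)/(\omega+1)$. Thus $|G|\le C(N,\omega)$ there. The required sum is the sum of the residues of $G$ inside the circle. □

**Proof of Proposition 3**

We omit the sequence index. Pass to a subsequence on which every ratio $e_j/e_{j'}$ converges in $[0,\infty]$. Group together indices whose ratios have finite positive limits. This divides $\{1,\dots,k\}$ into consecutive blocks.

Since $a(1)-a(0)=\sum_jp_j$, on a further subsequence one fixed block $J$ satisfies

$$\Big\|\sum_{j\in J}p_j\Big\|\ge\|a(1)-a(0)\|/k . \tag{A.1}$$

Replace $\alpha$ by a power of itself so that the least exponent in $J$ is $1$. The exponents before $J$ then tend to $0$, those after $J$ tend to $\infty$, and those in $J$ tend to a vector $e^*$ with finite positive entries.

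Consider the equations $\beta\cdot e=\beta'\cdot e$ which are satisfied by $e^*$, where $\beta,\beta'$ are multi-indices on $J$ of length at most $D$. They define a rational subspace containing a positive vector. This subspace therefore contains a vector $e'$ of positive integers.

Only finitely many such systems exist for given $k$ and $D$. Fix one $e'$ for each system which has a positive solution. The sets of their entries, enlarged if necessary to $k$ elements, form $\mathcal E(k,D)$.

Define

$$b(\alpha)=x+\sum_{j\text{ before }J}p_j+\sum_{j\in J}\alpha^{e'_j}p_j ,$$

combining terms with equal exponents. Part (i) follows from (A.1).

For part (ii), expand

$$P\Big(x+\sum_{j=1}^ky_jp_j\Big)=\sum_{|\beta|\le D}g_\beta y^\beta ,$$

so that $P(a(\alpha))=\sum g_\beta\alpha^{\beta\cdot e}$. The exponent $\beta\cdot e$ tends to infinity if $\beta$ involves an index after $J$. Otherwise it tends to $\beta_J\cdot e^*$, where $\beta_J$ is the restriction of $\beta$ to $J$.

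For each finite limit $\lambda$, let $G_\lambda$ be the sum of the $g_\beta$ whose exponents tend to $\lambda$. Apply Proposition A1 with $\tau$ between consecutive limits, and with $\tau$ above the largest finite limit. Taking differences gives, sufficiently far along the subsequence,

$$|G_\lambda|\le C\max|P\circ a| ,$$

with $C$ independent of $P$ and of the sequence index.

By the choice of $e'$, all multi-indices with limit $\lambda$ give the same value $\lambda'$ of $\beta_J\cdot e'$. Substituting $y_j=1$ before $J$, $y_j=\alpha^{e_j'}$ in $J$, and $y_j=0$ after $J$, we obtain

$$P(b(\alpha))=\sum_\lambda G_\lambda\alpha^{\lambda'} .$$

The number of terms is bounded in terms of $k$ and $D$, so (ii) follows. □
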